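# How far iterative refinement preserves robust recovery in simultaneous diagonalization by congruence

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized algorithm RSDC of He and Kressner diagonalizes an $\epsilon$-perturbation of a positive definite, simultaneously diagonalizable family up to an error $\mathcal O(\epsilon)$. They recommend refining its output with the FFDIAG iteration and leave the robustness of this combination open. We show that refinement can destroy the guarantee. For positive definite families of $d\ge3$ matrices and a fixed number $N\ge1$ of steps, the error remains $\mathcal O(\epsilon)$ almost surely, for every perturbation direction, if and only if no joint eigenvalue has multiplicity above two. If the joint eigenvalues have gap $\gamma$ and $\epsilon/\gamma$ is small, the error is $\mathcal O(\epsilon+(\epsilon/\gamma)^{2N})$ with high probability, and $3\times3$ examples attain this order. Finally, if $d\ge67$ and some multiplicity is at least $11$, there is a perturbation direction for which, with positive probability, the error of *every* refined iterate exceeds a constant independent of $\epsilon$. For suitable families this probability tends to one as $d$ grows.

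## 1 Introduction

Real symmetric $n\times n$ matrices $A_1,\ldots,A_d$ are *simultaneously diagonalizable by congruence* (SDC) if a single invertible $X$ makes all $X^TA_kX$ diagonal. In source separation and tensor decomposition, only noisy matrices $\tilde A_k=A_k+\epsilon E_k$ are available. One then looks for a transformation that leaves off-diagonal parts of size $\mathcal O(\epsilon)$, a property known as *robust recovery*.

He and Kressner [6] prove robust recovery for their algorithm RSDC, which diagonalizes two linear combinations of the $\tilde A_k$. Their result allows joint eigenvalues of any multiplicity. The method they recommend in practice is RFFDIAG, in which the output of RSDC initializes the FFDIAG iteration of Ziehe, Laskov, Nolte and Müller [13]. RFFDIAG gives the best compromise between speed and accuracy in their experiments. Its analysis is posed as an open problem in Sections 1.2, 5.2 and 7 of [6].

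In this paper, we determine how much of the guarantee survives refinement. We consider positive definite families and exact arithmetic, and we obtain three results.

* **A sharp rate.** Suppose that the joint eigenvalues have gap $\gamma>0$ and that $\epsilon/\gamma$ is small. With high probability, the error after $N$ steps is $\mathcal O(\epsilon+(\epsilon/\gamma)^{2N})$, with a constant depending on $N$, the dimensions, the conditioning and the failure probability (Theorem 3). This order is attained for $n=3$ and every $d\ge3$ (Theorem 8).
* **A dichotomy.** For $d\ge3$ and fixed $N$, robust recovery holds for all perturbation directions exactly when all multiplicities are at most two (Theorem 9).
* **Failure for every number of steps.** If $d\ge67$ and some multiplicity is at least $11$, there is a perturbation direction for which, with positive probability, FFDIAG leaves its $\mathcal O(\epsilon)$-accurate initial guess and oscillates forever. Its error then stays above a constant independent of $\epsilon$ (Theorem 12). For the family $(I,I/d,\ldots,I/d)$, the probability is $1-\mathcal O(d^{-1/2})$.

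### 1.1 Earlier work on refinement

For exact data with separated eigenvalues, local quadratic convergence is known for a Jacobi method [2] and for Newton-type iterations close to FFDIAG [7]. Afsari [1] showed that the angles between joint eigenvalue vectors govern the first-order sensitivity of a joint diagonalizer. Theorem 3 is a result of this kind for noisy data and a random initial guess. We include it to show that our lower bounds are sharp.

For a single matrix, small denominators are known to destabilize the refinement of eigenvectors within a cluster, and remedies are given in [9, 11]. It is also classical that Gauss–Newton iterations need not converge locally when the residual is large [3]. These observations suggest difficulties, but they give no lower bound on the off-diagonal error, which is insensitive to rotations within a cluster. We are not aware of an earlier lower bound for RFFDIAG, or of an earlier proof that FFDIAG can oscillate forever at arbitrarily small noise. Our examples combine Paley's matrices [10] with the standard period-doubling mechanism [8].

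### 1.2 Organization

Section 2 describes the algorithm, and Section 3 proves the upper bound. Section 4 reduces the behavior on a cluster to a model problem. Section 5 treats a fixed number of steps, and Section 6 constructs the oscillating example.

## 2 Preliminaries

We regard a family $\mathcal A=(A_1,\ldots,A_d)$ as one symmetric matrix with entries in $\mathbb R^d$. We write $\mathcal A(\mu)=\sum_k\mu_kA_k$ and $\|\mathcal A\|_F^2=\sum_k\|A_k\|_F^2$. Products with ordinary matrices act on each member, and $aM=(a_1M,\ldots,a_dM)$ for $a\in\mathbb R^d$.

Following [6], we call $\mathcal A$ *positive definite* (PD) if $\mathcal A(\mu)$ is positive definite whenever all $\mu_k>0$. For a PD SDC family, we fix an invertible $X$ with
$$X^T\mathcal AX=\mathcal D=\operatorname{diag}(\xi_1,\ldots,\xi_n),\qquad \xi_i\in\mathbb R^d_{\ge0},\quad\|\xi_i\|_2=1.$$
The *joint eigenvalues* $\xi_i$ are unique up to order, because they give the linear factors of $\det\mathcal A(\mu)$. We set $\gamma_{ij}=\|\xi_i-\xi_j\|_2$ and call $\gamma=\min_{i\ne j}\gamma_{ij}$ the *gap*. The spectral condition number is denoted by $\kappa(\cdot)$.

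The input is $\tilde{\mathcal A}=\mathcal A+\epsilon\mathcal E$ for a symmetric family $\mathcal E$. As in the experiments of [6], the error of an invertible matrix $\tilde X$ is
$$\operatorname{err}(\tilde X)=\|\operatorname{offdiag}(\hat X^T\tilde{\mathcal A}\hat X)\|_F,$$
where $\hat X$ is $\tilde X$ with its columns scaled to norm one.

### 2.1 The algorithm

The *correction* of a family $\mathcal C=(c_{ij})$ is the matrix $W$ with zero diagonal such that, for each $i<j$,
$$(W_{ij},W_{ji})\quad\text{minimizes}\quad\|c_{ij}+W_{ij}c_{ii}+W_{ji}c_{jj}\|_2.\tag{2.1}$$
If the minimizer is not unique, we take the one of least norm. FFDIAG limits the size of an update by a parameter $\tau\in(0,1)$, which we fix arbitrarily.

> **RFFDIAG for PD families** [6, Algorithm 3], [13].
>
> 1. Draw $\mu\sim\mathcal N(0,I_d)$ and set $\theta=(1/d,\ldots,1/d)$.
> 2. (RSDC) Compute an invertible $X_0$ with unit columns that diagonalizes $\tilde{\mathcal A}(\mu)$ and $\tilde{\mathcal A}(\theta)$ by congruence.
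> 3. (FFDIAG) For $t=0,\ldots,N-1$, let $W$ be the correction of $X_t^T\tilde{\mathcal A}X_t$. Set $X_{t+1}=X_t(I+sW)$ with $s=\min\{1,\tau/\|W\|_F\}$.
> 4. Return $X_N$.

By [6, Theorem 11], for every PD SDC family, every $\mathcal E$ and almost every $\mu$,
$$\operatorname{err}(X_0)=\mathcal O(\epsilon)\quad\text{as }\epsilon\to0.\tag{2.2}$$

Let $\mathcal C_o=\operatorname{offdiag}(\mathcal C)$, and let $\mathcal R$ be the family with zero diagonal formed by the residuals in (2.1). For $V=sW$, expanding the product gives
$$\operatorname{offdiag}\big((I+V)^T\mathcal C(I+V)\big)=(1-s)\mathcal C_o+s\mathcal R+\operatorname{offdiag}(V^T\mathcal C_o+\mathcal C_oV+V^T\mathcal CV).\tag{2.3}$$

### 2.2 Removing the column scaling

Put $\mathcal C=X^T\tilde{\mathcal A}X$. For $K$ with zero diagonal and $Y=I+K$, let $W(K)$ be the correction of $Y^T\mathcal CY$, and define
$$\Lambda(K)=I+\operatorname{diag}(KW(K)),\qquad\Phi(K)=Y(I+W(K))\Lambda(K)^{-1}-I.$$
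The matrix $\Phi(K)$ again has zero diagonal. FFDIAG commutes with column permutations, so we may order the columns of $X_0$ freely.

Suppose that $X_t=XY_t\Sigma_t$, where $Y_t=I+K_t$ and $\Sigma_t$ is diagonal. If the minimizers in (2.1) are unique, the correction used in step $t$ is $\Sigma_t^{-1}W(K_t)\Sigma_t$. Hence
$$\kappa(\Sigma_t)\|W(K_t)\|_F\le\tau\quad\Longrightarrow\quad K_{t+1}=\Phi(K_t),\quad\Sigma_{t+1}=\Lambda(K_t)\Sigma_t.\tag{2.4}$$
Below we always have $\|K_t\|_2\le1/3$. The columns of $XY_t$ then have norms between $\frac23\|X^{-1}\|_2^{-1}$ and $\frac43\|X\|_2$, so that
$$\kappa(\Sigma_0)\le2\kappa(X),\qquad\frac1{2\|X\|_2^2}\le\frac{\operatorname{err}(X_t)}{\|\operatorname{offdiag}(Y_t^T\mathcal CY_t)\|_F}\le3\|X^{-1}\|_2^2.\tag{2.5}$$

## 3 Robust recovery with a gap

In this section, $n\ge2$, $\gamma>0$ and $\|\mathcal E\|_F=1$. We scale $\mathcal A$ so that $\|X^{-1}\|_2=1$. Then $\mathcal C=\mathcal D+\mathcal F$ with $\|\mathcal F\|_F\le\hat\epsilon:=\kappa(X)^2\epsilon$. We use the norm
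$$\|M\|_\gamma=\|M\|_F+\gamma^{-1}\Big(\sum_{i,j}\gamma_{ij}^2|M_{ij}|^2\Big)^{1/2},$$
which is submultiplicative because $\gamma_{ij}\le\gamma_{il}+\gamma_{lj}$.

**Lemma 1 (Initial guess).** *Let $\delta\in(0,1)$ and suppose that $r_0:=9n^3d\hat\epsilon/(\delta\gamma)\le1/2$. With probability at least $1-\delta$, the columns of $X_0$ can be ordered so that $\|K_0\|_\gamma\le r_0$.*

*Proof.* Let $\hat\theta,\hat\mu$ be the normalizations of $\theta,\mu$, and let $t_i=\langle\xi_i,\hat\theta\rangle\ge d^{-1/2}$. The $2\times2$ matrix $[\xi_i,\xi_j]^T[\hat\theta,\hat\mu]$ has norm at most $2$ and determinant $\langle\hat\mu,t_i\xi_j-t_j\xi_i\rangle$. Moreover,
$$\|t_i\xi_j-t_j\xi_i\|_2^2=(t_i-t_j)^2+t_it_j\gamma_{ij}^2\ge\gamma_{ij}^2/d.$$
Every unit vector $z$ satisfies $\operatorname{Prob}(|\langle\hat\mu,z\rangle|\le x)\le x\sqrt{2d/\pi}$; see [4] and [5, Lemma 3]. By a union bound, with probability at least $1-\delta$ all the determinants have modulus at least $\delta\gamma_{ij}/(n^2d)$. On this event, every $\nu=c_1\hat\theta+c_2\hat\mu$ with $c_1^2+c_2^2=1$ satisfies
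$$\max\{|\langle\nu,\xi_i\rangle|,|\langle\nu,\xi_j\rangle|\}\ge\sigma\gamma_{ij},\qquad\sigma=\delta/(3n^2d).\tag{3.1}$$

The matrix $\mathcal C(\hat\theta)$ is positive definite. Let $y$ be an eigenvector of $(\mathcal C(\hat\mu),\mathcal C(\hat\theta))$, scaled so that an entry of largest modulus is $y_j=1$. Then $\mathcal C(\nu)y=0$ for some $\nu$ as above, and
$$\sum_i\langle\nu,\xi_i\rangle^2y_i^2=\|\mathcal F(\nu)y\|_2^2\le2n\hat\epsilon^2.$$
In particular, $|\langle\nu,\xi_j\rangle|<\sigma\gamma$. Thus (3.1) gives
$$\Big(\sum_i\gamma_{ij}^2y_i^2\Big)^{1/2}\le\frac{\sqrt{2n}\,\hat\epsilon}{\sigma}\le\frac{\gamma r_0}{2\sqrt n}.\tag{3.2}$$

Every eigenvector therefore lies in one of $n$ disjoint narrow double cones around the coordinate axes. By connectedness, an eigenspace of dimension at least two would lie in a single cone, say the $j$th. This is impossible, since it contains a nonzero vector with $y_j=0$. So all eigenvalues are simple.

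The same holds for $\mathcal D+x\mathcal F$ with $0\le x\le1$. By continuity in $x$, each cone contains exactly one eigendirection. Summing the squares of (3.2) over the columns proves the claim. ∎

**Lemma 2 (One step).** *There are absolute constants $c_1,C_1>0$ such that, whenever $\beta:=\|K\|_\gamma+\|\mathcal F\|_F/\gamma\le c_1$, the correction $W(K)$ is uniquely determined and*
$$\|\Phi(0)\|_\gamma\le C_1\|\mathcal F\|_F/\gamma,\qquad\|D\Phi(K)\|\le C_1\beta,\qquad\|DW(K)\|\le C_1.$$
*Here the operator norms are induced by $\|\cdot\|_\gamma$. The residual of $Y^T\mathcal CY$ satisfies $\|\mathcal R\|_F\le3\beta\gamma$.*

*Proof.* We allow $K$ and $\mathcal F$ to be complex and define $W$ by the normal equations without conjugation. Let $\beta$ be below a small absolute constant. With $G=Y^TY=(g_{ij})$,
$$Y^T\mathcal CY=G\mathcal D+\mathcal H,\qquad\mathcal H=Y^T(\mathcal DK-K\mathcal D)+Y^T\mathcal FY,\qquad\|\mathcal H\|_F\le2\beta\gamma.$$
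Put $\hat\xi_j=\xi_j+h_{jj}/g_{jj}$ and $q_{ij}=h_{ij}-g_{ij}h_{jj}/g_{jj}$. Then $\|\hat\xi_j-\xi_j\|_2\le3\beta\gamma$ and $\|(q_{ij})\|_F\le3\beta\gamma$. The vector in (2.1) equals
$$q_{ij}+g_{ii}W_{ij}\,\hat\xi_i+(g_{ij}+g_{jj}W_{ji})\,\hat\xi_j.$$
For real data, this proves the bound on $\mathcal R$.

Let $[\xi_i,\xi_j]=QR$ be a thin QR factorization. Since $\langle\xi_i,\xi_j\rangle\ge0$, we have $\|R^{-1}\|_2=\sqrt2/\gamma_{ij}$. Therefore $P=[\hat\xi_i,\hat\xi_j]$ equals $(Q+\Delta)R$ with $\|\Delta\|_2\le6\beta$, and $\|(P^TP)^{-1}P^T\|_2\le2/\gamma_{ij}$. This gives $|W_{ij}|\le3\|q_{ij}\|_2/\gamma_{ij}$ for all $i\ne j$, and so $\|W\|_\gamma\le18\beta$.

Thus $W$ and $\Phi$ are holomorphic functions of $(K,\mathcal F/\gamma)$ with an absolute bound on a ball of absolute radius. For $\mathcal F=0$, we have $W(K)=-K+\mathcal O(\|K\|^2)$. Hence $\Phi$ and its derivative in $K$ vanish at the center of the ball. Cauchy's estimates for the first two derivatives give the remaining bounds on a smaller ball. ∎

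**Theorem 3 (Upper bound).** *There is an absolute constant $C$ with the following property. In the setting of this section, let $\delta\in(0,1)$ and suppose that*
$$\rho:=\frac{Cn^3d\,\hat\epsilon}{\delta\gamma}\le\frac\tau{2\kappa(X)}.$$
*With probability at least $1-\delta$, the iterates converge and*
$$\operatorname{err}(X_N)\le C\big(\hat\epsilon+\gamma\rho^N+\rho^{2N}\big)\qquad\text{for all }N\ge1.$$

*Proof.* Put $r=\rho/C_2$ for a large absolute constant $C_2\ge8C_1$. Take $C$ so large that $r\ge\max\{r_0,2C_1\hat\epsilon/\gamma,\hat\epsilon/\gamma\}$. By Lemma 2, $\Phi$ maps the ball $\|K\|_\gamma\le r$ into itself with Lipschitz constant $2C_1r\le\rho\le1/2$.

The fixed point $K_*$ satisfies $\|K_*\|_\gamma\le2C_1\hat\epsilon/\gamma$. It also satisfies $I+W(K_*)=\Lambda(K_*)$, which forces $W(K_*)=0$. On the event of Lemma 1, the sequence $K_t=\Phi^t(K_0)$ therefore obeys
$$\|K_t-K_*\|_\gamma\le2r\rho^t,\qquad\|W(K_t)\|_\gamma\le\rho^{t+1}/4.$$
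The products of the $\Lambda(K_t)$ converge and have condition number at most $2$. Hence $\kappa(\Sigma_t)\le4\kappa(X)$, (2.4) applies at every step, and $X_t$ converges.

At step $N-1$, Lemma 2 gives $\|\mathcal R\|_F=\mathcal O(\hat\epsilon+\gamma\rho^N)$. The diagonal entries of the current family have norm at most $2$, so its off-diagonal part has norm at most $\|\mathcal R\|_F+4\|W\|_F$. By (2.3), the next off-diagonal part has norm $\mathcal O(\|\mathcal R\|_F+\|W\|_F^2)$. All these constants are absolute, and (2.5) completes the proof. ∎

Thus, under a gap assumption, refinement removes the factors depending on $n$, $d$ and $\delta$ at a geometric rate. For fixed $N$, the bound is $\mathcal O(\epsilon+(\epsilon/\gamma)^{2N})$.

## 4 FFDIAG on a cluster

### 4.1 Basic idea and model families

Every orthogonal matrix diagonalizes a small perturbation of $aI$ up to the noise level. FFDIAG nevertheless tries to diagonalize the noise, using a nearly skew-symmetric correction $W$ that does not shrink with $\epsilon$. For skew-symmetric $W$, we have $(I+W)^T(I+W)=I+W^TW$. In dimension two this matrix is diagonal, but in higher dimensions it usually is not.

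To make this precise, fix a unit vector $a\in\mathbb R^d_{\ge0}$ and consider the $p\times p$ *model family*
$$\mathcal C=aI+\eta\mathcal B.\tag{4.1}$$
Here all entries $b_{ij}$ of $\mathcal B$ are orthogonal to $a$, and the $b_{ii}$ are pairwise distinct. We write $Y^TY=(g_{ij})$ and $Y^T\mathcal BY=(\hat b_{ij})$.

**Lemma 4.** *For the model family, $W$, $\Lambda$ and $\Phi$ extend to analytic functions of $(K,\eta,\mathcal B)$ near $K=0$, $\eta=0$. They depend on $\mathcal B$ only through the inner products of its entries. At $\eta=0$, the correction is determined by*
$$g_{ij}+W_{ij}g_{ii}+W_{ji}g_{jj}=0,\qquad\Big\langle\hat b_{ij}+W_{ij}\hat b_{ii}+W_{ji}\hat b_{jj},\ \frac{\hat b_{ii}}{g_{ii}}-\frac{\hat b_{jj}}{g_{jj}}\Big\rangle=0.\tag{4.2}$$

*Proof.* Let $e=g_{ij}+W_{ij}g_{ii}+W_{ji}g_{jj}$ and $r=\hat b_{ij}+W_{ij}\hat b_{ii}+W_{ji}\hat b_{jj}$. The squared objective in (2.1) is $e^2+\eta^2\|r\|_2^2$. For $\eta\ne0$, its normal equations are equivalent to
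$$e+\eta^2\langle r,\hat b_{jj}\rangle/g_{jj}=0,\qquad\langle r,\hat b_{ii}/g_{ii}-\hat b_{jj}/g_{jj}\rangle=0.$$
At $K=0$, $\eta=0$, this linear system has determinant $-\|b_{ii}-b_{jj}\|_2^2\ne0$. ∎

The vector
$$\nu=\mu-\frac{\langle\mu,a\rangle}{\langle\theta,a\rangle}\theta$$
is a nondegenerate Gaussian vector in $a^\perp$, and $\mathcal C(\nu)=\eta\mathcal B(\nu)$. Hence RSDC, applied to (4.1), returns eigenvectors of the pair
$$\big(\mathcal B(\nu),\ I+\eta\mathcal B(\theta)/\langle\theta,a\rangle\big).\tag{4.3}$$
If $\mathcal B(\nu)$ has simple eigenvalues, these eigenvectors depend analytically on the data near $\eta=0$.

The next lemma places a model inside any family with a large enough multiplicity. Here and in statements about $\epsilon\to0$, we do not normalize $\mathcal E$, since doing so only rescales $\epsilon$.

**Lemma 5 (Embedding).** *Let $\mathcal A$ be PD and SDC with $\xi_1=\cdots=\xi_p=a$. Let $\mathsf M$ be a compact set of vectors $\mu$ for which $\mathcal B(\nu)$ has simple eigenvalues, and let $\delta>0$. There are $\mathcal E$, $\epsilon_0>0$ and $\mathsf M'\subseteq\mathsf M$ with $\operatorname{Prob}(\mathsf M\setminus\mathsf M')\le\delta$ such that the following hold for $\mu\in\mathsf M'$ and $0<\epsilon\le\epsilon_0$.*

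1. *Up to column order and scaling, $X_0=X(Y_0\oplus I)$, where $Y_0$ is an eigenvector matrix of (4.3) with $\eta=\epsilon$. Moreover, $\operatorname{err}(X_0)=\mathcal O(\epsilon)$.*
2. *All corrections vanish outside the leading $p\times p$ block. Consequently, (2.4) and (2.5) hold with the model family as $\mathcal C$ and with $\Sigma_t$ replaced by its leading block.*

*Proof.* Take $\mathcal E=X^{-T}\big(\mathcal B\oplus\operatorname{diag}(z_{p+1},\ldots,z_n)\big)X^{-1}$ with vectors $z_i\in\mathbb R^d$ to be chosen. Set $\lambda_i=\langle\xi_i,\mu\rangle/\langle\xi_i,\theta\rangle$. Up to $\mathcal O(\epsilon^2)$, the eigenvalues of $(\tilde{\mathcal A}(\mu),\tilde{\mathcal A}(\theta))$ are
$$\lambda_1+\epsilon\frac{\operatorname{eig}_j(\mathcal B(\nu))}{\langle a,\theta\rangle}\quad(j\le p),\qquad\lambda_i+\epsilon\frac{\langle z_i,\mu-\lambda_i\theta\rangle}{\langle\xi_i,\theta\rangle}\quad(i>p).$$
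For almost every $(\mu,z)$ with $\mu\in\mathsf M$, distinct joint eigenvalues give distinct $\lambda_i$, and equal joint eigenvalues give distinct first-order terms. By Fubini's theorem, we can fix $z$ so that this holds for almost every $\mu\in\mathsf M$. On a compact subset $\mathsf M'$ of nearly full measure, the eigenvalues are then simple for all small $\epsilon>0$. The eigenvectors therefore respect the block structure.

Since $Y_0$ diagonalizes the second matrix in (4.3), its normalized columns are orthogonal up to $\mathcal O(\epsilon)$. This gives the error bound. Finally, off-diagonal entries outside the leading block are zero, produce zero corrections, and remain zero. ∎

### 4.2 An invariant plane

Let $p\in\{3,11\}$ and index rows and columns modulo $p$. The *Paley matrix* is $S_{ij}=\chi(j-i)$, where $\chi$ is the Legendre symbol. Let $U$ have zeros on the diagonal and ones elsewhere. The standard identities are
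$$S^T=-S,\quad S^2=U-(p-1)I,\quad SU=US=-S,\quad U^2=(p-2)U+(p-1)I.\tag{4.4}$$
Let $\Gamma$ be the group of permutations $i\mapsto qi+r$ with $q$ a nonzero square modulo $p$. It has two orbits on ordered pairs of distinct indices. Hence the $\Gamma$-invariant matrices with zero diagonal form the plane $\mathsf P=\operatorname{span}\{S,U\}$.

**Lemma 6.** *Suppose that the inner products $\langle b_{ij},b_{kl}\rangle$ are invariant under $\Gamma$. Then $\Phi$ commutes with the action of $\Gamma$ and preserves $\mathsf P$, and $\Lambda$ is a multiple of $I$ on $\mathsf P$.*

*Let $\eta=0$, $K=uS+vU$ and $S_{ij}=1$. Then*
$$g_{ii}=1+(p-1)(u^2+v^2),\qquad g_{ij}=2v+(p-2)v^2-u^2,$$
*and $W(K)=\omega S+\sigma U$ with*
$$\sigma=-\frac{g_{ij}}{2g_{ii}},\qquad\omega=-\frac{\langle\hat b_{ii}-\hat b_{jj},\hat b_{ij}\rangle}{\|\hat b_{ii}-\hat b_{jj}\|_2^2}.$$
*Moreover, $\Phi(K)=u'S+v'U$ with*
$$u'=\frac{(1-\sigma)u+(1-v)\omega}{1+(p-1)(v\sigma-u\omega)},\qquad v'=\frac{v+\sigma+u\omega+(p-2)v\sigma}{1+(p-1)(v\sigma-u\omega)}.\tag{4.5}$$

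*Proof.* Equivariance follows from Lemma 4. Since $\Gamma$ is transitive, $\Lambda_{ii}$, $g_{ii}$ and $\|\hat b_{ii}\|_2$ do not depend on $i$ when $K\in\mathsf P$. In particular, $\hat b_{ii}+\hat b_{jj}\perp\hat b_{ii}-\hat b_{jj}$. Substituting $W_{ij}=\sigma+\omega$ and $W_{ji}=\sigma-\omega$ into (4.2) gives $\sigma$ and $\omega$. The other formulas follow from (4.4). ∎

## 5 Lower bounds for a fixed number of steps

Let $p=3$ and $d\ge3$, and choose unit vectors $f_1,f_2,f_3\in a^\perp$ with sum zero. Consider (4.1) with
$$\mathcal B=\begin{bmatrix}f_1&\rho f_3&\rho f_2\\\rho f_3&f_2&\rho f_1\\\rho f_2&\rho f_1&f_3\end{bmatrix}.\tag{5.1}$$
For small $\rho$, let $Y_0=I+K_0$ be the eigenvector matrix of (4.3) near $I$. Put $K_t=\Phi^t(K_0)$ and $Y_t=I+K_t$.

**Lemma 7.** *For $N\ge1$ and $\delta>0$, there are $c>0$ and a compact set $\mathsf M$ of probability at least $1-\delta$ with the following property. Uniformly for $\mu\in\mathsf M$ and $0<\eta,\rho\le c$, the matrix $\mathcal B(\nu)$ has simple eigenvalues, $K_t$ and $W(K_t)$ are $\mathcal O(\rho)$ for $t\le N$, and*
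$$\|\operatorname{offdiag}(Y_N^T\mathcal CY_N)\|_F\ge c(\eta\rho+\rho^{2N}).$$

*Proof.* The numbers $x_l=\langle f_l,\nu\rangle$ are almost surely distinct. Near any such $\nu$, the matrices $K_t$ and $W(K_t)$ are analytic in $(\rho,\eta,\nu)$ for small $\rho,\eta$, and they vanish when $\rho=0$. They are therefore $\mathcal O(\rho)$, and setting $\eta=0$ changes them by $\mathcal O(\eta\rho)$.

*Expansion at $\eta=0$.* First-order perturbation theory gives
$$K_0=\rho M_0+\mathcal O(\rho^2),\qquad(M_0)_{ij}=\frac{x_l}{x_j-x_i},\quad\{i,j,l\}=\{1,2,3\}.$$
Since $f_i-f_j\perp f_l$, we have $W(0)=0$ for every $\rho$. For $\rho=0$, we also have $DW(0)=-\mathrm{Id}$. Hence
$$\Phi(K)=\rho T_1K+Q(K)+\mathcal O\big((\rho+\|K\|)^2\|K\|\big)$$
for a linear map $T_1$ and a homogeneous quadratic map $Q$. By induction, both $K_t$ and $-W(K_t)$ equal $\rho^{t+1}M_t+\mathcal O(\rho^{t+2})$, where
$$M_1=T_1M_0+Q(M_0),\qquad M_{t+1}=T_1M_t\quad(t\ge1).$$
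Apply the expansion (2.3) to the Gram matrix $Y_{N-1}^TY_{N-1}$. Its residual vanishes by (4.2). With $M=M_{N-1}$, we obtain
$$\operatorname{offdiag}(Y_N^TY_N)=-\rho^{2N}P_N+\mathcal O(\rho^{2N+1}),\qquad P_N=\operatorname{offdiag}\big(M^TM+M^2+(M^T)^2\big).\tag{5.2}$$

*The leading term does not vanish.* For $K=uS+vU$, up to second-order terms in $(u,v)$,
$$\hat b_{12}=\rho f_3+(1+\rho)\big(u(f_1-f_2)-vf_3\big),\qquad\hat b_{11}-\hat b_{22}=(1-2\rho v)(f_1-f_2)-6\rho uf_3.$$
Thus the linear part of $\omega$ is $-(1+\rho-2\rho^2)u$. Exchanging the indices $1$ and $2$ shows that $\omega$ is odd in $u$. From (4.5),
$$T_1S=-S,\qquad T_1U=0,\qquad Q(S)=-U/2.$$

The matrix $P_N$ is a rational function of $x$ on the plane $x_1+x_2+x_3=0$. We evaluate it at the complex point $x_l=e^{2\pi\mathrm il/3}$. There $M_0=\zeta S$ with $\zeta^2=-1/3$. It follows that $M_1=-\zeta S-\zeta^2U/2$ and $M_t=\pm\zeta S$ for $t\ge2$.

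For $M=uS+vU$, (4.4) gives $P_N=(u^2+3v^2)U$. The value of $P_N$ at our point is therefore $-U/4$ if $N=2$ and $-U/3$ otherwise. Hence $P_N$ is not identically zero, and it is nonzero for almost every real $\mu$.

*Conclusion.* Choose a compact $\mathsf M$ of probability at least $1-\delta$ on which the $x_l$ are distinct and $P_N\ne0$. The family $\operatorname{offdiag}(Y_N^T\mathcal CY_N)$ is the orthogonal sum of $a\operatorname{offdiag}(Y_N^TY_N)$ and $\eta\operatorname{offdiag}(Y_N^T\mathcal BY_N)$.

By (5.2), the first summand has norm at least $c'\rho^{2N}-C'\eta\rho$ for some $c',C'>0$. Since $K_N=\mathcal O(\rho^2+\eta\rho)$, the second has norm at least $\eta\rho$. A suitable convex combination of these two bounds proves the lemma. ∎

**Theorem 8 (Sharpness of the rate).** *For $d\ge3$, $N\ge1$ and $\delta>0$, there is $c>0$ with the following property. Whenever $0<\gamma\le c$ and $0<\epsilon\le c\gamma$, there are a PD SDC family of $3\times3$ matrices with $X=I$ and gap $\gamma$, and a direction $\mathcal E$ with $\|\mathcal E\|_F=1$, such that*
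$$\operatorname{Prob}\Big(\operatorname{err}(X_N)\ge c\big(\epsilon+(\epsilon/\gamma)^{2N}\big)\Big)\ge1-\delta.$$

*Proof.* Choose $a$ with positive entries, and let $\tilde{\mathcal A}=(aI+\eta\mathcal B)/\sqrt{1+\eta^2}$ with $\mathcal B$ from (5.1). Its diagonal part $\mathcal A$ is PD for small $\eta$ and has gap $\gamma=\sqrt3\,\eta/\sqrt{1+\eta^2}$. Its off-diagonal part has norm $\epsilon=\sqrt2\,\gamma\rho$. The common scalar factor does not affect the iterates. For small $\rho$, the condition in (2.4) holds during the first $N$ steps. Now apply Lemma 7 and (2.5). ∎

By Theorems 3 and 8, a gap of order $\epsilon^{1-1/(2N)}$ suffices for an $\mathcal O(\epsilon)$ error after $N$ steps, and this exponent cannot be increased. For the limit $N=10$ used in [6], the exponent is $19/20$.

**Theorem 9 (Dichotomy).** *Let $\mathcal A$ be a PD SDC family with $d\ge3$, and fix $N\ge1$.*

*(i) If all multiplicities are at most two, then for every $\mathcal E$, almost surely, $\operatorname{err}(X_N)=\mathcal O(\epsilon)$ as $\epsilon\to0$.*

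*(ii) Otherwise, for every $\delta>0$ there are $\mathcal E$ and $c,\epsilon_0>0$ such that, with probability at least $1-\delta$, we have $\operatorname{err}(X_0)=\mathcal O(\epsilon)$ but $\operatorname{err}(X_N)\ge c$ for all $0<\epsilon\le\epsilon_0$.*

*Proof.* (i) Fix $\mu$ satisfying (2.2). The matrix $X_0$ has unit columns and diagonalizes the positive definite matrix $\tilde{\mathcal A}(\theta)$, so $\|X_0^{-1}\|_2^2\le\kappa(\tilde{\mathcal A}(\theta))$. Every update satisfies $\|V\|_2\le\tau<1$. Hence $X_t$ and $X_t^{-1}$ remain bounded as $\epsilon\to0$, for each $t\le N$.

Suppose inductively that $(c_{ij})=X_t^T\tilde{\mathcal A}X_t$ has off-diagonal part $\mathcal O(\epsilon)$. Its residual is then $\mathcal O(\epsilon)$ as well. By (2.3), the next off-diagonal entries are
$$\sum_{l\ne i,j}V_{li}V_{lj}c_{ll}+\mathcal O(\epsilon).$$
For distinct $i,j,l$, the quantity $\max\{\sigma_{\min}[c_{ll},c_{ii}],\sigma_{\min}[c_{ll},c_{jj}]\}$ stays away from zero as $\epsilon\to0$. Otherwise, a subsequential limit of $X_t$ would be an invertible diagonalizer of $\mathcal A$ with three parallel diagonal entries, contrary to the assumption.

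By (2.1), one of $V_{li},V_{lj}$ is therefore $\mathcal O(\epsilon)$. The other has modulus at most $\tau$, which completes the induction.

(ii) Let $a$ have multiplicity at least three. Apply Lemmas 7 and 5, each with $\delta/2$. In doing so, fix $\rho>0$ so small that the condition in (2.4) holds for $N$ steps. By (2.5), $\operatorname{err}(X_N)$ is bounded below by a positive multiple of $\rho^{2N}$, independently of $\epsilon$. ∎

The assumption $d\ge3$ is needed in (ii). For $d=2$, RSDC almost surely diagonalizes the perturbed pair exactly, and FFDIAG does not move.

## 6 Failure for every number of steps

The constant in Theorem 9(ii) depends on $N$, so one might hope to restore robust recovery by iterating long enough. We now show that this can fail.

Let $p=11$ and $L>0$. Let $\mathcal B$ consist of the eleven matrices
$$B_k=5e_ke_k^T-S^Te_ke_k^TS,\qquad k=1,\ldots,11,\tag{6.1}$$
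together with $\sqrt L$ times an orthonormal basis of the symmetric $11\times11$ matrices.

Because of the second group, the $66$ entries $b_{ij}$ with $i\le j$ are linearly independent. For $d\ge67$, we can embed their span $\mathsf H$ isometrically into $a^\perp$. By Lemma 4, $\Phi$ does not depend on the embedding. The group $\Gamma$ permutes the $B_k$ and preserves the Frobenius inner product, so Lemma 6 applies.

If $y_i$ denotes the $i$th column of $Y$, then, up to isometry,
$$\hat b_{ij}=\big(5Y_{ki}Y_{kj}-(SY)_{ki}(SY)_{kj}\big)_{k=1}^{11}\ \oplus\ \tfrac{\sqrt L}2\,(y_iy_j^T+y_jy_i^T).\tag{6.2}$$
In particular,
$$\|b_{ii}-b_{jj}\|_2^2=72+2L,\qquad\langle b_{ii}-b_{jj},b_{ij}\rangle=0.$$
Thus $K=0$ is a fixed point of $\Phi$ when $\eta=0$. We show that, for $L$ slightly below $8$, nearby iterates approach the plane $\mathsf P$ and oscillate along it.

### 6.1 Contraction towards the plane

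Let $\mathsf P^\perp$ be the orthogonal complement of $\mathsf P$ among the matrices with zero diagonal.

**Lemma 10.** *For $L=8$ and $\eta=0$, the derivative $T=D\Phi(0)$ preserves $\mathsf P^\perp$ and has spectral radius at most $9/11$ there.*

*Proof.* The orthogonal projection onto $\mathsf P$ is the average over $\Gamma$, so it commutes with $T$. The first equation of (4.2) gives $W+W^T=-(K+K^T)+\mathcal O(\|K\|^2)$. Since $\Phi(K)=K+W+\mathcal O(\|K\|^2)$, the range of $T$ consists of skew-symmetric matrices. It therefore suffices to study $T$ on skew-symmetric $K\perp S$.

Consider $F(Y)=\sum_i\|\hat b_{ii}\|_2^2$ on the orthogonal group. For orthogonal $Y$, (4.2) gives
$$W_{ij}=-\frac{\langle\hat b_{ii}-\hat b_{jj},\hat b_{ij}\rangle}{\|\hat b_{ii}-\hat b_{jj}\|_2^2},\qquad\text{while}\qquad\frac d{dt}F(Ye^{tK})\Big|_{t=0}=-2\sum_{i\ne j}\langle\hat b_{ii}-\hat b_{jj},\hat b_{ij}\rangle K_{ij}.$$
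On skew-symmetric matrices, $4(36+L)(T-\mathrm{Id})$ is therefore the Hessian of $F$ at its critical point $I$. In particular, $T$ is self-adjoint there.

Up to an additive constant, $F(Y)=\sum_{k,i}(5Y_{ki}^2-(SY)_{ki}^2)^2$. Put $Y=e^{tK}$ and $Z=SK$. The contributions to the coefficient of $t^2$ are
$$\begin{aligned}k=i:&\quad-50\|K\|_F^2-10\|\operatorname{diag}Z\|_F^2,\\k\ne i:&\quad-10\|K\|_F^2+6\|\operatorname{offdiag}Z\|_F^2+2\operatorname{tr}(S^TSK^2).\end{aligned}$$
Using $\operatorname{tr}(S^TSK^2)=-\|Z\|_F^2$, we obtain
$$\langle K,TK\rangle=\|K\|_F^2-\frac{30\|K\|_F^2+6\|\operatorname{diag}Z\|_F^2-2\|\operatorname{offdiag}Z\|_F^2}{36+L}.\tag{6.3}$$

By (4.4), $\|Z\|_F^2\le11\|K\|_F^2$. Put $r_i=-Z_{ii}=\sum_lS_{il}K_{il}$. Since $K\perp S$, we have $\sum_ir_i=0$, and hence $\sum_{i\ne l}(r_i+r_l)^2=18\|r\|_2^2$. The Cauchy–Schwarz inequality gives
$$\|r\|_2^2=\tfrac12\sum_{i\ne l}S_{il}K_{il}(r_i+r_l)\le\tfrac{\sqrt{18}}2\|K\|_F\|r\|_2.$$
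Thus $\|\operatorname{diag}Z\|_F^2\le\frac92\|K\|_F^2$, and the numerator in (6.3) lies between $8\|K\|_F^2$ and $57\|K\|_F^2$. For $L=8$, the eigenvalues in question lie in $[-13/44,\,9/11]$. ∎

### 6.2 A trapping region in the plane

Define $L$ by $88/(36+L)=2+\alpha$ for a small $\alpha>0$, so that $L=8-\mathcal O(\alpha)$. For $K=uS+vU$, put $w=u^2$ and $z=v+\frac32w$, and let
$$\mathsf U=\{K\in\mathsf P:\ \alpha/3\le w\le\alpha,\ |z|\le\alpha^{3/2}\}.$$
Let $K^\circ\in\mathsf P$ be the point with $u=\sqrt{\alpha/2}$ and with $v=\alpha/4+\mathcal O(\alpha^2)$ solving $2v+9v^2=u^2$. By Lemma 6, $I+K^\circ$ has orthogonal columns.

**Lemma 11.** *For $\eta=0$ and all sufficiently small $\alpha>0$, the map $\Phi$ sends $\mathsf U\cup\{K^\circ\}$ into the interior of $\mathsf U$ relative to $\mathsf P$, and it reverses the sign of $u$. On this set, $\|W\|_F\le21\sqrt\alpha$. On $\mathsf U$, we have $|g_{ij}|\ge\alpha$ for all $i\ne j$.*

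*Proof.* We have $SY=(1-v)S+uU-10uI$. So $(Y_{ki},(SY)_{ki})$ equals $(1,-10u)$ if $S_{ki}=0$, and $(v\pm u,\,u\pm(1-v))$ if $S_{ki}=\pm1$. The $k$th component in (6.2) therefore depends only on $S_{ki}$ and $S_{kj}$, and we denote it by $[S_{ki},S_{kj}]$. With
$$m=6-2v-4v^2-104w,\qquad h=6v-1,$$
direct substitution gives
$$\begin{aligned}{}[0,0]-[\pm,\pm]&=m\mp2uh,\\ [0,\pm]&=5v+10w\pm u(15-10v),\\ [+,-]&=1-2v+6v^2-6w.\end{aligned}$$

Fix $i,j$ with $S_{ij}=1$. The indices $k=i$ and $k=j$ give the patterns $(0,+)$ and $(-,0)$. Over the other nine indices, $S_{ki}$, $S_{kj}$ and $S_{ki}S_{kj}$ sum to $1$, $-1$ and $-1$. Hence $(+,-)$ occurs three times, and each of $(+,+)$, $(-,-)$, $(-,+)$ occurs twice.

The second summand in (6.2) contributes zero to the numerator of $\omega$ and $2L(g_{ii}^2-g_{ij}^2)$ to its denominator. Adding up, we find $\omega=-uR$ with
$$R=\frac{m(15-10v)+2h(1-7v+6v^2-16w)}{m^2+44wh^2+L(g_{ii}^2-g_{ij}^2)}.$$
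For $|v|,w\le2\alpha$, this yields
$$R=\frac{88-64v-1528w}{36+L-24v-1044w}+\mathcal O(\alpha^2)=2+\alpha+\frac{140w-4v}{11}+\mathcal O(\alpha^2).$$
Moreover, $\sigma=-v+w/2+\mathcal O(\alpha^2)$, and the denominator in (4.5) is $1+20w+\mathcal O(\alpha^2)$. Therefore
$$u'=-u\Big(1+\alpha-\frac{19}{11}w-\frac{37}{11}z+\mathcal O(\alpha^2)\Big),\qquad v'=-\frac32w+\mathcal O(\alpha^2).\tag{6.4}$$
In particular, $w'=w+\mathcal O(\alpha^2)$ and $z'=\mathcal O(\alpha^2)$. This shows that $\Phi(K^\circ)$ is interior to $\mathsf U$.

On $\mathsf U$, (6.4) gives
$$w'=w\Big(1+2\alpha-\frac{38}{11}w+\mathcal O(\alpha^{3/2})\Big).$$
So $w'>w$ when $w\le\alpha/2$, and $w'<w$ when $w\ge2\alpha/3$. Since $w$ changes by only $\mathcal O(\alpha^2)$, the image of $\mathsf U$ lies in its interior.

Finally, $\|W\|_F^2=110(wR^2+\sigma^2)\le440\alpha+\mathcal O(\alpha^2)$, and on $\mathsf U$ we have $g_{ij}=-4w+\mathcal O(\alpha^{3/2})$. ∎

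### 6.3 The probabilistic lower bound

It remains to pass to $\eta>0$, to show that the step limit $\tau$ never damps the oscillation, and to show that RSDC leads into the trap.

**Theorem 12 (Main lower bound).** *Let $\mathcal A$ be a PD SDC family with $d\ge67$ and with a joint eigenvalue $a$ of multiplicity at least $11$. There are a direction $\mathcal E$, a number $\epsilon_0>0$ and an event of positive probability on which, for all $0<\epsilon\le\epsilon_0$,*
$$\operatorname{err}(X_0)=\mathcal O(\epsilon),\qquad\operatorname{err}(X_N)\ge\frac c{\|X\|_2^2}\quad\text{for every }N\ge1.$$
*If the angle $\varphi$ between $a$ and $\theta$ is positive, the event has probability at least $1-C\cot\varphi$. The constants $c,C>0$ depend only on $\tau$ and $\kappa(X)$.*

*Proof.* **A trap in the full space.** Write $K=K^\parallel+K^\perp$ according to $\mathsf P\oplus\mathsf P^\perp$. By Lemma 10, there is a norm $\|\cdot\|_*$ on $\mathsf P^\perp$ in which $T$ has norm below $0.9$. By Lemma 6, $\Phi(K)^\perp$ vanishes on $\mathsf P$ for all $L$ and $\eta$. Continuity of the derivative gives
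$$\|\Phi(K)^\perp\|_*\le0.9\,\|K^\perp\|_*\tag{6.5}$$
in a neighborhood of $(K,L,\eta)=(0,8,0)$.

Fix $\alpha$ so small that Lemma 11 applies and that $88\kappa(X)\sqrt\alpha\le\tau$. We also require that (6.5) and $\|K\|_2\le1/3$ hold near $\mathsf U\cup\{K^\circ\}$. For $r>0$, let
$$\mathsf U_r=\{K:\ K^\parallel\in\mathsf U,\ \|K^\perp\|_*\le r\}.$$
By Lemma 11, compactness and (6.5), the following holds for every sufficiently small $r$. There are $\eta_0>0$ and an open neighborhood $\mathsf N$ of $K^\circ$, on which $\|K^\perp\|_*\le r$, such that for $|\eta|\le\eta_0$,

* $\Phi(\mathsf N\cup\mathsf U_r)\subseteq\mathsf U_r$;
* $\|W\|_F\le22\sqrt\alpha$ on $\mathsf N\cup\mathsf U_r$;
* $\|\operatorname{offdiag}(Y^TY)\|_F\ge10\alpha$ on $\mathsf U_r$.

**The step limit stays inactive.** Since $\Lambda$ is scalar on $\mathsf P$, we have $\log\kappa(\Lambda(K))\le C'\|K^\perp\|_*$ on these sets, with $C'$ independent of small $r$ and $\eta$. For $K_0\in\mathsf N$ and $K_t=\Phi^t(K_0)$, (6.5) implies
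$$\kappa\big(\Lambda(K_{t-1})\cdots\Lambda(K_0)\big)\le e^{10C'r}.$$
Fix $r$ so that this is at most $2$. Then $\kappa(\Sigma_t)\|W(K_t)\|_F\le88\kappa(X)\sqrt\alpha\le\tau$, so (2.4) applies at every step.

Hence $K_N\in\mathsf U_r$ for all $N\ge1$. The component of $Y_N^T\mathcal CY_N$ along $a$ is $Y_N^TY_N$. By (2.5),
$$K_0\in\mathsf N\quad\Longrightarrow\quad\operatorname{err}(X_N)\ge5\alpha/\|X\|_2^2\quad\text{for all }N\ge1.\tag{6.6}$$

**RSDC enters the trap.** Let $\Omega$ be the set of symmetric matrices that have simple eigenvalues and an eigenvector matrix $I+K$ with $K\in\mathsf N$. This set is open and invariant under multiplication by nonzero scalars. It is nonempty because $I+K^\circ$ has orthogonal columns.

The map $x\mapsto\mathcal B(x)$ is a bijection from $\mathsf H$ onto the symmetric matrices. So there are a unit vector $\nu_0\in\mathsf H$ and $r_1>0$ such that $\mathcal B(\nu_0+x)\in\Omega$ for all $x\in\mathsf H$ with $\|x\|_2\le r_1$.

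Choose the embedding of $\mathsf H$ into $a^\perp$ so that $\theta/\langle\theta,a\rangle=a+(\tan\varphi)\nu_0$. The projection of $\nu$ onto $\mathsf H$ is then
$$g-g_0(\tan\varphi)\nu_0,$$
where $g$ is a standard Gaussian vector in $\mathsf H$ and $g_0=\langle\mu,a\rangle$ is an independent standard Gaussian. This vector has a positive density, so $\operatorname{Prob}(\mathcal B(\nu)\in\Omega)>0$. For $\varphi>0$, conditioning on $g$ also gives
$$\operatorname{Prob}(\mathcal B(\nu)\notin\Omega)\le\operatorname{Prob}\big(r_1|g_0|\tan\varphi\le\|g\|_2\big)\le\frac{\sqrt{66}}{r_1}\cot\varphi.$$

Take a compact subset $\mathsf M$ of the event $\{\mathcal B(\nu)\in\Omega\}$ with nearly the same probability. For small $\eta$ and all $\mu\in\mathsf M$, the pair (4.3) has an eigenvector matrix $I+K_0$ with $K_0\in\mathsf N$. Lemma 5 transfers (6.6) to $\mathcal A$, with an arbitrarily small further loss of probability. The theorem follows with $c=5\alpha$ and $C=9/r_1$. ∎

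For example, let $n=11$ and $\mathcal A=(I,I/d,\ldots,I/d)$. Every member is positive definite, $\kappa(X)=1$, and $\cos\varphi=\|a\|_1/\sqrt d\le2/\sqrt d$. For the direction $\mathcal E$ of Theorem 12 and all small $\epsilon$, RSDC has error $\mathcal O(\epsilon)$ and all refined iterates have error at least $c$, with probability $1-\mathcal O(d^{-1/2})$. For $\mathcal A=(I,\ldots,I)$ with $d\ge67$, the same happens with positive probability.

## 7 Conclusions

For PD families, refining RSDC with FFDIAG is justified when the noise is small relative to the gap, and the order $\epsilon+(\epsilon/\gamma)^{2N}$ is best possible. Without a gap, and for $d\ge3$, the guarantee of RSDC survives a fixed number of steps exactly up to multiplicity two.

In the setting of Theorem 12, no stopping rule that returns a refined iterate can restore the guarantee, whichever step limit $\tau$ is fixed in advance. A simple safeguard is to return the iterate of least error, including $X_0$, which retains (2.2).

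The perturbations in our lower bounds are structured, and the constants have not been made explicit. The results therefore do not say how often such failures occur for typical data. We also do not know whether permanent failure is possible for multiplicities between $3$ and $10$, or with fewer than $67$ matrices.
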